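\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\OK}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\st}{\mathrm{st}}

\begin{document}
\title{The number fields of error free arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sets of real numbers can replace the floating point numbers
without losing error free multiplication. We consider symmetric sets of
unbounded range, with unit roundoff $u$ and at most $C/u$ elements per binade,
in which numbers with ratio at most $\rho>1$ are subtracted exactly and the error
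of every product rounded to nearest is representable. We prove that, for $u$
small in terms of $C$ and $\rho$, such a set spans a number field whose ring
of integers has covering radius at most one in the maximum norm. There are only
finitely many such fields. Conversely, every real field with covering radius
less than one carries such sets with arbitrarily small $u$, and with error
free sums as well. The totally real fields which occur are exactly $\Q$ and
$\Q(\sqrt5)$.
\end{abstract}

\section{Introduction}

Some of the most useful facts about floating point arithmetic are exact.
Since the work of M{\o}ller, Knuth and Dekker \cite{Moller,Knuth,Dekker} it
has been known that, when we round to nearest in a floating point system $\F$
and there is no underflow or overflow,
\begin{equation}\label{eft}
x+y-\fl(x+y)\in\F \qquad\text{and}\qquad xy-\fl(xy)\in\F
\qquad\text{for } x,y\in\F.
\end{equation}
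Sterbenz's Lemma \cite{Sterbenz} adds that nearby numbers are subtracted
without error. Double word arithmetic and compensated sums and dot products
\cite{ORO} rest on these facts.

Mascarenhas \cite{Masc} proposed to study a floating point system as a subset
of $\R$, and used compactness to obtain the sharp factor $nu/(1+nu)$ for the
error in sums. Lange and Rump \cite{LR} then derived this factor without
reference to a floating point grid. Bounds of this kind therefore say little about
the set to which we round, and it is natural to ask what the exact properties
say. Which subsets of $\R$ have them? The work on \eqref{eft} known to us, like
\cite{BD,Flocq}, starts from a format with an integer base. Brent \cite{Brent}
compares such formats with logarithmic systems, in which products are exact
but differences are not.

In this article we assume no base, digits or algebraic structure. We take a set
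$\F$ of unbounded range which wastes a bounded number of bits, subtracts
nearby numbers exactly and has representable product errors. We show that if its
precision is high enough then $\F$ spans a number field $K$ over $\Q$. Let us
call $K$ admissible if it arises in this way at arbitrarily high precision, and
let $R(K)$ be the covering radius of its ring of integers in the maximum norm.
Our main result is that
\begin{equation}\label{main}
R(K)<1 \quad\Longrightarrow\quad K \text{ is admissible}
\quad\Longrightarrow\quad R(K)\le 1 .
\end{equation}
It follows that only finitely many fields are admissible. The usual floating
point numbers correspond to $\Q$. The field of the golden ratio and the cubic
field of discriminant $-23$ carry other arithmetics with both properties in
\eqref{eft}, whereas $\Q(\sqrt2)$ is not admissible. The condition $R(K)<1$ is
a strong form of division with remainder. It appears because the error of a
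product is a remainder, which must be small together with all its conjugates.

The closest earlier result which we know is Meyer's theorem \cite{Meyer},
that infinite uniformly discrete approximate subrings of $\R$ come from the Pisot and
Salem numbers of a number field. It was recently extended by Krupi\'nski and
Machado \cite{KM}. Our sets are not uniformly discrete, and the
conclusion differs too: every real number field occurs in Meyer's theorem.
Our construction uses Meyer's model sets as significands. Positional
systems with Pisot bases go back to Bergman \cite{Bergman}; see also \cite{FS}.
The comparison of a geometric criterion for division with remainder against
discriminant bounds is in the spirit of Lenstra \cite{Lenstra}.

Our results have three limitations. The precision required in the second implication in
\eqref{main} comes from compactness and is not explicit. We do not decide the
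case $R(K)=1$, although we know no such real field and show that no totally real
one exists. Finally, we list the admissible fields completely only in the
totally real case.

The rest of the article has three parts. Section \ref{secDef} contains the
definitions, Section \ref{secRes} states the results, and Section
\ref{secProofs} proves them. Section \ref{secRes} can be read without the proofs.

\section{Definitions}\label{secDef}

Like the perfect systems in \cite{Masc}, our systems have neither underflow
nor overflow.

\begin{definition}[Number system]
A number system is a set $\F\subset\R$ with $0\in\F=-\F$, which has finitely many
elements in each compact subset of $(0,\infty)$, and whose unit roundoff
\[
u:=\sup_{z\ne0}\ \min_{x\in\F}\frac{|x-z|}{|z|}
\]
is less than one. We write $\fl(z)$ for an element of $\F$ nearest to $z$.
A gap is the difference of two consecutive positive elements of $\F$.
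\end{definition}

\begin{definition}[Economy]
$\F$ is $C$-economical if every interval $[z,2z]$ with $z>0$ contains at most
$C/u$ elements of $\F$.
\end{definition}

For small $u$, any system needs about $(\ln 2)/(2u)$ elements in such an
interval. Economy says that $\F$ uses only a bounded number of bits more than
this minimum.

\begin{definition}[Exact cancellation]
$\F$ has exact cancellation with ratio $\rho>1$ if $x-y\in\F$ for all $x,y\in\F$
with $0<y\le x\le\rho y$.
\end{definition}

Sterbenz's Lemma is the case $\rho=2$. We allow any fixed $\rho>1$.

\begin{definition}[Error free operations]
$\F$ has error free sums if the first relation in \eqref{eft} holds, and error
free products if the second one holds.
\end{definition}

These properties do not depend on how ties are broken, because the two errors
in a tie are opposite. The floating point systems with a fixed integer base
satisfy all the definitions above, with $C$ and $\rho$ independent of the
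precision.

\begin{definition}[Admissible field]
A field $K\subset\R$ is admissible if, for some $C$ and $\rho>1$, it is the span
over $\Q$ of number systems with arbitrarily small $u$ which are $C$-economical,
have exact cancellation with ratio $\rho$ and have error free products.
\end{definition}

We use basic algebraic number theory as in \cite{Neukirch}. Let $K\subset\R$ be a
number field of degree $d=d_1+2d_2$, with $d_1$ real embeddings, discriminant
$\Delta$ and ring of integers $\OK$. The letter $\sigma$ always denotes an embedding
of $K$ in $\mathbb C$ other than the inclusion. The embeddings make $\OK$ a lattice
of covolume $2^{-d_2}\sqrt{|\Delta|}$ in
$K_\R:=\R^{d_1}\times\mathbb C^{d_2}$. We write the image of $m\in\OK$ as
$(m,m^\circ)$, and $\|\cdot\|$ is the largest modulus of a coordinate.

\begin{definition}[Covering radius]
$R(K):=\max_{w\in K_\R}\min_{m\in\OK}\|w-(m,m^\circ)\|$.
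\end{definition}

\begin{definition}[Significands]
$\Lambda(r):=\{m\in\OK:\ |\sigma m|\le r \text{ for all }\sigma\}$.
\end{definition}

For instance, when $K=\Q$ we have $R(K)=1/2$ and $\Lambda(r)=\Z$. A nonzero element of
$\OK$ has norm at least one in modulus, so that
\begin{equation}\label{disc}
\text{distinct elements of }\Lambda(r)\text{ differ by at least }(2r)^{1-d}.
\end{equation}

\begin{definition}[Pisot number]
A Pisot number is a real algebraic integer greater than one whose other
conjugates have modulus less than one.
\end{definition}

The integers $2,3,\dots$ are Pisot numbers, and every real number field is
generated by a Pisot number \cite{Meyer}.

\section{Error free arithmetics}\label{secRes}

This section has three parts. The first one shows that error free products lead
to a number field, the second one constructs number systems, and the third one
describes the fields.

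\subsection{From arithmetics to fields}

\begin{theorem}[Necessity]\label{thNec}
For every $C$ and $\rho>1$ there exists $n_0$ with the following property. Let
$\F$ be a $C$-economical number system with $u\le1/n_0$, exact cancellation with
ratio $\rho$ and error free products. Then the span of $\F$ over $\Q$ is a number
field $K$ with $R(K)\le1$, and every $x\in\F$ with $x\ge n_0/u$ is a Pisot number.
\end{theorem}

The last statement extends the fact that large floating point numbers are
integers. Note that the theorem does not assume error free sums, and that the
condition on $K$ does not involve $C$ or $\rho$. Some hypothesis on subtraction
is needed:

\begin{example}[Logarithmic systems]
The sets $\{0\}\cup\{\pm\exp(k/n):k\in\Z\}$ are $1$-economical for large $n$, have
$u\to0$ and have exact products. They lie in no number field.
\end{example}

\subsection{From fields to arithmetics}

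\begin{theorem}[Sufficiency]\label{thSuf}
Let $\beta$ be a Pisot number such that $K:=\Q(\beta)$ has $R(K)<1$. There exist
$C$, $\rho>1$ and, for all large integers $p$, a number system $\F_p=\beta\F_p$ with
$u\le\beta^{1-p}$ which spans $K$, is $C$-economical, has exact cancellation with
ratio $\rho$, and has error free sums and products.
\end{theorem}

For an integer $\beta$ our construction gives the usual numbers with $p$ digits. In
general the significands come from a set $\Lambda(r)$ with $r<1$. To make sums error
free we let $r$ vary slightly with the significand, but products need no such care.

\begin{example}[Golden numbers]\label{exGold}
Let $\varphi:=(1+\sqrt5)/2$. For large $p$, the numbers
\[
\varphi^k(a+b\varphi)\qquad\text{with}\qquad k,a,b\in\Z,\quad
|a+b\varphi|\le\varphi^p,\quad |a-b/\varphi|\le0.9
\]
form a number system with $u\le\varphi^{1-p}$ and error free products.
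\end{example}

\subsection{The fields}

\begin{theorem}[Small covering radius]\label{thFields}\leavevmode
\begin{enumerate}
\item[(a)] If $R(K)\le1$ then $|\Delta|\le4^{d_1}(2\pi)^{2d_2}$. Only finitely many
number fields satisfy this inequality.
\item[(b)] If $K$ is totally real and $R(K)\le1$ then $K=\Q$ or $K=\Q(\sqrt5)$.
\item[(c)] $R(\Q(\sqrt5))\le\varphi/2<1$, and $R(\Q(\psi))<1$ for the real root $\psi$
of $\psi^3=\psi+1$.
\end{enumerate}
\end{theorem}

The three theorems give \eqref{main} and the next corollary at once.

\begin{corollary}[Admissible fields]
There are finitely many admissible fields. The totally real ones are $\Q$ and
$\Q(\sqrt5)$, and the cubic field $\Q(\psi)$ is also admissible.
\end{corollary}

\section{Proofs}\label{secProofs}

Most of this section is about Theorem \ref{thNec}, and its plan is as follows. Near
$1/u$ the gaps of $\F$ have size about one. We show that they generate a ring of
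finite rank, which gives $K$. We then find the last place at which many elements
$y\in\F$ have a conjugate larger than one, or a denominator. If $R(K)>1$ then, beyond
this place, $\F$ has holes of radius larger than one. Multiplying $y$ by a number $x>1$
we can land in such a hole. The error is then a new element larger than one whose
conjugate, or denominator, exceeds that of $x$. This is impossible if $x$ was
chosen to be extremal.

\subsection{More definitions}\label{secMore}

Suppose that Theorem \ref{thNec} fails for some $C$ and $\rho$. We may assume that
$\rho\le2$, and we put $\delta:=(\rho-1)/2$. For each $n$ let $\F_n$, with unit
roundoff $u_n\le1/n$, be a counterexample for $n_0=n$.

We take limits along a fixed nonprincipal ultrafilter, in the language of
hyperreal numbers \cite{Goldblatt}. A number is a sequence of reals, considered
for almost all $n$, and it is \emph{standard} if the sequence is constant. A set
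or function is \emph{internal} if it is given by a sequence of sets or functions,
and ${}^*S$ is given by the constant sequence $S$. Counting, sums, suprema and
induction apply to internal objects, one index $n$ at a time. In particular, the
number of terms of an internal sum need not be standard. We also use the basic fact that
\begin{equation}\label{star}
\text{an internal set whose elements are all standard is finite.}
\end{equation}
We write $a=O(b)$ if $|a|\le M|b|$ for some standard $M$, and $a=o(b)$ if this holds
for all standard $M>0$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. For
$b\neq0$, a number which is $O(b)$ is either $o(b)$ or $\asymp b$. For $a=O(1)$,
$\st(a)$ is the standard number with $a-\st(a)=o(1)$.

Until the end of the proof of Theorem \ref{thNec}, $\F:=(\F_n)$, $u:=(u_n)=o(1)$
and $N:=1/u$. Rounding errors near $tN$ are $O(t)$.

\begin{definition}[Short differences]
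For $t>0$,
\[
D_t:=\{x-y:\ x,y\in\F,\ x\asymp tN,\ x-y=O(t)\}.
\]
The internal set $E(t)$ consists of the numbers in $[-20t,20t]$ which are sums of at
most four elements of $\F$ with moduli in $[tN/4,4tN]$. Finally,
\[
\gamma(t):=\fl(tN+5t)-\fl(tN)\in E(t)\cap[2t,8t]\qquad\text{and}\qquad b_0:=\gamma(1).
\]
\end{definition}

The set $E(t)$ is symmetric and contains the gaps of $\F$ in $[tN/4,4tN]$. For a positive
$x\in\F$ and $x':=\fl(2x)$ we have $x=(x'-x)-(x'-2x)$, and $x'-x$ is a sum of gaps.
By economy,
\begin{equation}\label{dec}
x'-2x\in E(ux),\quad\text{and $x$ is a sum of at most $2CN+1$ elements of }E(ux).
\end{equation}

\begin{definition}[Places]
A place $v$ of a number field $K\subset\R$ is either an embedding $\sigma$, with
$|z|_v:=|\sigma z|$, or a nonzero prime ideal of $\OK$, with
$|z|_v:=2^{-\mathrm{ord}_v z}$. The inclusion $K\subset\R$ is not counted as a place.
\end{definition}

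\subsection{More lemmas}

\begin{lemma}[Sums of short differences]\label{lemSum}
Let $t>0$.
\begin{enumerate}
\item[(a)] For $a\in D_t$ there are positive $z_0\asymp tN$ and $\ell\asymp t$ such that,
for every $z\asymp tN$ with $0<z\le z_0$, some $x$ with $|x-z|\le\ell$ satisfies
$x,x+a\in\F$.
\item[(b)] $D_t$ is an additive group of finite rank, and $D_t\subset\F$.
\item[(c)] If a standard number of elements of $\F$, each $\asymp tN$, have a sum which
is $O(t)$ then this sum is in $D_t$. In particular, $E(t)\subset D_t$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Products of short differences]\label{lemProd}
If $a\in D_t$ and $b\in D_{t'}$ then $ab\in D_{tt'}$.
\end{lemma}

\begin{lemma}[The field]\label{lemField}
The span $K$ of $D_1$ over $\Q$ is a standard real number field and
$\F\subset{}^*K$. There is a finite set $\Xi\subset K$ such that, for all $t,t'>0$,
\begin{equation}\label{xi}
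E(t)\subset\gamma(t)\,\Xi\qquad\text{and}\qquad\gamma(t)\gamma(t')\in\gamma(tt')\,\Xi .
\end{equation}
Moreover, there is a standard $c>0$ such that
\begin{equation}\label{sep}
x'-x\ge cux\qquad\text{for } x,x'\in\F \text{ with } 0<x<x'.
\end{equation}
\end{lemma}

We call a place $v$ of this field \emph{active} if $|b|_v>1$ for some $b\in D_1$.
All embeddings $\sigma$ are active, because $D_1$ contains $b_0\Z$.

\begin{lemma}[Conjugates and denominators]\label{lemLarge}\leavevmode
\begin{enumerate}
\item[(a)] If $v$ is active and $I$ is a standard closed interval of length $b_0$ then
$|\cdot|_v$ is unbounded on $D_1\cap I$.
\item[(b)] For each standard $t_0>0$ there is a finite set $V(t_0)$ of active prime
ideals such that every $x\in\F\setminus{}^*\OK$ with $x\ge t_0N$ has $|x|_v\ge2$ for some
$v\in V(t_0)$.
\item[(c)] There is a standard $t_1\ge1$ such that every $x\in\F$ with $x\ge t_1N$ is in
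${}^*\Lambda(1/2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Equidistribution]\label{lemEqui}
Let $t_0,t_1,M>0$ and $\xi\neq0$ be standard, and let $Y\subset\F\cap[t_0N,t_1N]$ be
internal, with $\#Y\asymp N$. There is a standard $B$ such that, for every standard
$L\ge2$ and every $X\subset\F\cap[1,M]$ with $L$ elements,
\[
\frac1{L\,\#Y}\Bigl|\sum_{x\in X}\sum_{y\in Y}\exp(2\pi i\xi xy)\Bigr|
\le B\sqrt{\frac{\ln L}{L}} .
\]
\end{lemma}

The last lemma is about an arbitrary number field $K\subset\R$.

\begin{lemma}[The torus]\label{lemTorus}\leavevmode
\begin{enumerate}
\item[(a)] If $0<r<R(K)$ then there is a real valued finite sum
$f(z)=\mu+\sum_{\xi\ne0}c_\xi\exp(2\pi i\xi z)$, with $\mu>0$ and real $\xi$, such that
$f\le1$ on $\R$ and $f(z)\le0$ whenever $z$ is within $r$ of an element of $\Lambda(r)$.
\item[(b)] Let $\alpha_1,\dots,\alpha_k\in\OK\cap(0,2r]$. If the closed balls of radius $r$
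with centers $\alpha_j^\circ$ cover the closed ball of radius $r$ with center $0$ then
$R(K)\le r$.
\end{enumerate}
\end{lemma}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma \ref{lemSum}]
In this proof $z$, $z'$ and $z_0$ are positive and $\asymp tN$. A \emph{pattern} is a
nonempty set $P$ of standard finite size and diameter $O(t)$ such that $-P$ is a
translate of $P$. It \emph{occurs} at $z$ if $\F$ contains a translate of $P$ within
distance $O(t)$ of $z$. Sums of patterns are patterns, and exact cancellation shows that
\begin{equation}\label{rule}
\text{if $P$ occurs at $z'$, $Q$ occurs at $z'+z$ and $z\le\delta z'$ then
$P+Q$ occurs at $z$.}
\end{equation}
We need a quantitative form of this rule when $Q$ is a point. Let $P'\subset\F$ be the
translate of $P$ at $z'$ and let $x'\in P'$. For $z\le\delta z'$, the set $\fl(x'+z)-P'$
is a translate of $P$, is contained in $\F$, and lies within
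\[
\ell:=\mathrm{diam}\,P+2uz'
\]
of $z$. With $P=\{0,a\}$ this proves (a). The interval $[\delta z'/2,\delta z']$ contains at least
$\delta z'/(7\ell)$ disjoint closed intervals of length $2\ell$, and each of them contains a
translate of $P$ in $\F$. By economy,
\begin{equation}\label{count}
\#P\le\frac{7C}{\delta}\Bigl(2+\frac{\mathrm{diam}\,P}{uz'}\Bigr)
\qquad\text{whenever $P$ occurs at $z'$.}
\end{equation}

Taking $z'=z/\delta$ in \eqref{rule} we see that if $P$ and $Q$ occur at all $z\le z_0$
then $P+Q$ occurs at all $z\le\delta z_0/2$. For $P=\{0,a\}$ and $Q=\{0,b\}$ this shows
that $D_t$ is closed under addition. It is symmetric, and it is contained in $\F$ by
exact cancellation.

Let $a_1,\dots,a_k\in D_t$ be linearly independent over $\Q$. The pattern
$P_0:=\sum_i\{0,a_i\}$ occurs at all $z\le z_0$, for some $z_0$. For standard $j$, the
pattern $P_j:=P_{j-1}+P_{j-1}$ has $(2^j+1)^k$ elements, has diameter
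$2^j\,\mathrm{diam}\,P_0$ and occurs at $(\delta/2)^jz_0$. By \eqref{count},
$2^{jk}\le B(4/\delta)^j$ for a standard $B$ independent of $j$. Hence
$2^k\le4/\delta$, and (b) is proved.

For (c), let $x_1,\dots,x_k$ be the given elements, take a large standard $M$ and put
$w_i:=\fl(MtN+x_1+\dots+x_i)$ for $0\le i\le k$. By exact cancellation
$w_i-w_{i-1}\in\F$. This number differs from $x_i$ by $O(t)$, so that
$w_i-w_{i-1}-x_i\in D_t$. Since $w_k-w_0\in D_t$ too, (b) gives $\sum_i x_i\in D_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemProd}]
Put $S:=tt'N$. A product of factors $\asymp tN$ and $\asymp t'N$ is $\asymp SN$, and its
rounding error is $O(S)$. We first look for $x$ and $y$ with $x,x+a,y,y+b\in\F$ such that
the four products
\begin{equation}\label{four}
(x+\epsilon a)(y+\epsilon'b),\qquad\epsilon,\epsilon'\in\{0,1\},
\end{equation}
have rounding errors $\asymp S$.

Lemma \ref{lemSum}(a), applied at five points which are $3\ell$ apart, gives
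$x_1,\dots,x_5\asymp tN$ with $x_i,x_i+a\in\F$ and $x_i-x_j\asymp t$ for $i\ne j$. It also shows
that, among the $y\asymp t'N$ with $y,y+b\in\F$, the number $\st(y/(t'N))$ takes all
values in an interval. The group $D_S$ is torsion free and of finite rank, and hence
countable. We can therefore choose $y$ so that
\begin{equation}\label{generic}
\st\bigl((x_i-x_j)y/S\bigr)\ne\st(g/S)\qquad\text{for all } i\ne j\text{ and } g\in D_S.
\end{equation}
Suppose that for each $x=x_i$ one of the products \eqref{four} has error $o(S)$. Then two
indices $i\ne j$ have such a product with the same $(\epsilon,\epsilon')$. The difference of
their rounded values is an element $g$ of $D_S$, and $(x_i-x_j)(y+\epsilon'b)=g+o(S)$.
Since $(x_i-x_j)b=o(S)$, this contradicts \eqref{generic}. Thus some $x=x_i$ is as required.

The number $ab$ is the alternating sum of the products \eqref{four}. The alternating sum
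of their rounded values is an element $g$ of $D_S$. For a large standard integer $k$, the
numbers $g+k\gamma(S)$ and $-k\gamma(S)$ are $\asymp S$ and lie in $D_S\subset\F$. The four
errors are in $\F$ because products are error free. Therefore $ab$ is a sum of six elements
of $\F$ which are $\asymp tt'N$. Since $ab=O(tt')$, Lemma \ref{lemSum}(c) gives $ab\in D_{tt'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemField}]
By Lemmas \ref{lemSum} and \ref{lemProd}, $K$ is a nonzero vector space of finite dimension
over $\Q$ which is closed under multiplication. Its elements are thus roots of standard nonzero
rational polynomials. It follows that they are standard and that $K$ is a number field.

If $a\in D_t$ then $a\gamma(1/t)$ and $\gamma(t)\gamma(1/t)$ are in $D_1$, so that
$a/\gamma(t)\in K$. Let $\Xi$ consist of all quotients $a/\gamma(t)$ with $a\in E(t)$ and all
quotients $\gamma(t)\gamma(t')/\gamma(tt')$. This set is internal and contained in $K$. By
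\eqref{star} it is finite, and \eqref{xi} holds.

We have $\gamma(t)\in K$ for $1\le t\le2$. Internal induction with \eqref{xi} and $t'=2$, upward
and downward, gives $\gamma(t)\in{}^*K$ for all $t$. Then $E(t)\subset{}^*K$, and
$\F\subset{}^*K$ by \eqref{dec}. Finally, the gap which starts at $x$ is a nonzero element of
$\gamma(ux)\Xi$, and this gives \eqref{sep}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemLarge}]
(a) If $v$ is a prime ideal, take $b\in D_1$ with $|b|_v>1$. Its powers are in $D_1$ by Lemma
\ref{lemProd}. We move them into $I$ by adding elements of $b_0\Z$, on which $|\cdot|_v$
is bounded. If $v=\sigma$, consider the additive map $z\mapsto\sigma z-z\,\sigma(b_0)/b_0$. It
vanishes on $b_0\Z$. It does not vanish at some $b\in D_1$, because $D_1$ spans $K$ and
$\sigma$ is not a multiple of the inclusion. We move the multiples of $b$ into $I$ in the
same way. The map is unbounded on the resulting numbers, and so is $\sigma$.

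(b) For a positive $x\in\F$, the numbers $x_1:=\fl(x/(1+\delta))$ and $x-x_1$ are in
$\F\cap[\delta x/2,x)$. By internal induction, every $x\in\F$ with $x\ge t_0N$ is a sum of
elements of $\F\cap[t_0N,2t_0N/\delta]$. By \eqref{dec} it is a sum of elements of
$\bigcup E(t)$, where $t_0\le t\le2t_0/\delta$. This union is an internal subset of $D_1$, and
is finite by \eqref{star}. We let $V(t_0)$ be the set of prime ideals in the denominators of
its elements.

(c) Let $v$ be active. We claim that $|\gamma(t)|_v$ is unbounded for standard $t\in(0,1)$.
Otherwise, by \eqref{xi}, there is a standard $B$ with $|a|_v\le B$ for all $a\in E(t)$ and all
such $t$. Take $b\in D_1\cap[0,b_0]$. By Lemma \ref{lemSum}(a) there is a standard $t\in(0,1)$
such that both $b$ and $b_0$ are differences of elements of $\F$ within $O(1)$ of $z:=tN$.

If $v$ is a prime ideal then $|b|_v\le B$, because $b$ is a sum of gaps in $E(t)$. If
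$v=\sigma$ we use a doubling argument, as in the stability theorem of Hyers \cite{Hyers}. Put
$h(w):=\sigma(\fl(z+w)-\fl(z))$ for $0\le w\le b_0$. The definition of $E(t)$ gives
\[
|h(w+w')-h(w)-h(w')|\le B,\qquad|h(b)-\sigma b|\le B,\qquad|h(b_0)-\sigma b_0|\le B.
\]
Let $H:=\max|h|$. For $w\le b_0/2$ we have $|h(w)|\le(H+B)/2$. For $w>b_0/2$ we have
$|h(w)|\le|h(b_0)|+|h(b_0-w)|+B$. Hence $H\le2|h(b_0)|+3B$ and
$|\sigma b|\le2|\sigma b_0|+6B$. In both cases the bound is independent of $b$. This
contradicts (a) and proves the claim.

By \eqref{xi}, $|\gamma(t)\gamma(1/t)|_v$ has a standard bound. Thus $|\gamma(\tau)|_v$ is
arbitrarily small for suitable standard $\tau>1$. Using \eqref{xi} again, we can fix $\tau$ so that
$|\gamma(\tau t)|_v\le|\gamma(t)|_v/2$ for all $t>0$. By \eqref{star}, $\gamma$ takes finitely
many values on $[1,\tau]$. It follows that there is a standard $t_1\ge1$ with
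\[
|a|_v\le1/2\qquad\text{for all } a\in E(t)\text{ and all } t\ge t_1,\text{ standard or not.}
\]
We choose one $t_1$ for all embeddings $\sigma$ and all $v\in V(1)$.

Let $x\in\F$ with $x\ge t_1N$. By \eqref{dec}, $|x|_v\le1/2$ for $v\in V(1)$, and so
$x\in{}^*\OK$. Also by \eqref{dec}, $|\sigma x|\le CN+1$, so that the internal supremum $H'$ of
$|\sigma x|$ over these $x$ exists. Since $\fl(2x)-2x\in E(ux)$, we have
$2|\sigma x|\le H'+1/2$. Therefore $H'\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemEqui}]
We follow Gallagher's proof of the large sieve \cite{Gallagher}. By \eqref{sep}, the points of
$X$ are at least $cu$ apart and those of $Y$ are at least $\kappa:=ct_0$ apart. Put
$G(y):=\sum_{x\in X}\exp(2\pi i\xi xy)$ and $I:=[t_0N,t_1N+\kappa]$. Expanding the square,
\[
\int_I|G|^2\le L|I|+\sum_{x\ne x'}\frac1{\pi|\xi||x-x'|}
\le L|I|+\frac{2NL(1+\ln L)}{\pi|\xi|c}.
\]
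The same bound, multiplied by $(2\pi\xi M)^2$, holds for $G'$. Moreover,
\[
|G(y)|^2\le\int_y^{y+\kappa}\bigl((1+1/\kappa)|G|^2+|G'|^2\bigr).
\]
Thus $\sum_{y\in Y}|G(y)|^2\le B'NL\ln L$ for a standard $B'$ independent of $X$ and $L$. The
lemma follows from the Cauchy-Schwarz inequality and $\#Y\asymp N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemTorus}]
The characters of the torus $K_\R/\OK$ are the maps $w\mapsto\exp(2\pi i\,\mathrm{Tr}(\xi w))$,
for $\xi$ in the inverse different of $K$. At the point $(z,0)$ such a character equals
$\exp(2\pi i\xi z)$, and $\xi$ is a nonzero real number unless the character is trivial.

(a) The points of the torus at distance greater than $r$ from the origin form a nonempty open set
$\Omega$. Take a nonzero continuous function with values in $[0,1]$ which vanishes outside
$\Omega$. Approximate it within a small $\epsilon$ by a real trigonometric polynomial and subtract
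$\epsilon$. The result has positive mean, is at most one, and is at most zero outside $\Omega$.
We let $f(z)$ be its value at $(z,0)$. If $m\in\Lambda(r)$ and $|z-m|\le r$ then
$(z,0)\notin\Omega$, and $f(z)\le0$.

(b) Let $(z,w)\in K_\R$. By the description of the characters and Kronecker's approximation
theorem, the half line $\{(z',w):z'<z-r\}$ is dense in the torus. Hence some $m\in\OK$ has
$m<z$ and $\|w-m^\circ\|\le r$. By hypothesis, $\|w-(m+\alpha_j)^\circ\|\le r$ for some $j$.
Repeating this we get a sequence in $\OK$ which increases to infinity with steps at most
$2r$. One of its terms is within $r$ of $z$.
\end{proof}

\subsection{Theorems}

\begin{proof}[Proof of Theorem \ref{thNec}]
We continue with the counterexamples of Section \ref{secMore}. Since
$D_1\subset\F\subset{}^*K$, almost all $\F_n$ span $K$. By Lemma \ref{lemLarge}(c), for almost
all $n$ the elements $x\ge n/u_n$ of $\F_n$ are Pisot numbers. The $\F_n$ can thus be
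counterexamples only if $R(K)>1$, and we now show that this is impossible. Fix a standard $r$
with $1<r<\min\{2,R(K)\}$, and take $f$ and $\mu$ from Lemma \ref{lemTorus}(a).

\emph{The set $Y$.} Call a positive $y\in\F$ \emph{bad} if $y\notin{}^*\Lambda(r)$, and let
$\nu(t)$ be the number of bad $y\ge tN$. Lemma \ref{lemLarge}(c) gives $\nu(t_1)=0$. The interval
$[tN,2tN]$ contains at least $N/5$ elements of $\F$. For small standard $t$ it contains at most
$N/10$ elements of ${}^*\Lambda(r)$, by \eqref{disc}. Therefore
\[
t_*:=\sup\{t>0\text{ standard}:\ \nu(t)\text{ is not }o(N)\}
\]
satisfies $0<t_*\le t_1$. Choose standard $t_0$ and $t_2$ with $t_0<t_*<t_2<rt_0$. Then
$\nu(t_0)\asymp N$ and $\nu(t_2)=o(N)$. Each bad $y\ge t_0N$ has $|y|_v\ge r$ at an embedding or at
some $v\in V(t_0)$. These places are active and finite in number. Hence there are an active place
$v$ and an internal set $Y\subset\F\cap[t_0N,t_1N]$ with
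\[
\#Y\asymp N\qquad\text{and}\qquad|y|_v\ge r\quad\text{for all }y\in Y.
\]

\emph{The set $X$.} Put $M:=(r+b_0)\rho/(\rho-1)$. We apply Lemma \ref{lemEqui} to the finitely
many frequencies of $f$, and fix a standard $L$ such that
\begin{equation}\label{mean}
\sum_{x\in X}\sum_{y\in Y}f(xy)\ge\frac\mu2\,L\,\#Y
\end{equation}
for every $X\subset\F\cap[r,M]$ with $L$ elements. We now take $X$ to consist of $L$ elements of
$\F\cap[r,M]$ with the largest values of $|x|_v$, and put $W:=\min_{x\in X}|x|_v$. By this choice,
\begin{equation}\label{extremal}
\text{fewer than $L$ elements $x$ of $\F\cap[r,M]$ have }|x|_v>W.
\end{equation}
Lemma \ref{lemLarge}(a) with $I=[r,r+b_0]$ shows that $W$ exceeds every standard number.

\emph{Large errors.} By \eqref{mean} and $f\le1$, there is $x\in X$ such that $f(xy)>0$ for at least
$\mu\,\#Y/2$ elements $y\in Y$. Put $s_y:=\fl(xy)$ and $e_y:=xy-s_y\in\F$. We have $s_y\ge t_2N$ and
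$|e_y|\le Mt_1$. By \eqref{sep}, there is a standard bound on the number of $y\in Y$ with the same $s_y$.
Hence $s_y$ is bad for only $o(N)$ of them. We are left with an internal set $Y'\subset Y$, with
$\#Y'\asymp N$, on which $f(xy)>0$ and $s_y\in{}^*\Lambda(r)$. For $y\in Y'$ we have $|s_y|_v\le r$ and,
by the choice of $f$,
\begin{equation}\label{gain}
r<|e_y|\le Mt_1\qquad\text{and}\qquad|e_y|_v\ge|x|_v|y|_v-|s_y|_v\ge rW-r .
\end{equation}

\emph{Many errors.} Let $k$ be a standard positive integer. Since $\#Y'\asymp N$, some interval of
standard length contains $k$ elements of $Y'$. If $y\ne y'$ are two of them then $y-y'$ is a nonzero
element of $D_1$, and is therefore standard. If we had $e_y=e_{y'}$ then
\[
W\,|y-y'|_v\le|x(y-y')|_v=|s_y-s_{y'}|_v\le2r,
\]
which is impossible because $W$ exceeds every standard number. Thus the $k$ errors are distinct.

It remains to bring these errors back to $[r,M]$. If $|e_y|\le M$ we put $e_y':=|e_y|$. Otherwise we
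choose an integer $j$ such that $e_y':=|e_y|-jb_0\in[r,r+b_0]$. Then $0<j\le Mt_1/b_0$, so that
$jb_0\in D_1\subset\F$. The choice of $M$ gives $jb_0\le|e_y|\le\rho jb_0$, and $e_y'\in\F$ by exact
cancellation. In both cases \eqref{gain} yields
\[
e_y'\in\F\cap[r,M]\qquad\text{and}\qquad|e_y'|_v\ge rW-O(1)>W.
\]
At most $2(1+Mt_1/b_0)$ distinct errors lead to the same $e_y'$. For large $k$ this contradicts
\eqref{extremal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thSuf}]
From now on all numbers are ordinary real numbers. Put $R:=R(K)$ and
$\theta:=\max_\sigma|\sigma\beta|<1$, with $\theta:=0$ if $K=\Q$. Choose $r_0$ and $r_1$ with
\[
R<r_0<r_1<1,\qquad r_1^2<r_0\qquad\text{and}\qquad\theta r_1<r_0 .
\]
The set
\[
J:=\{\beta^km/2:\ k\in\Z,\ m\in\OK,\ m>0,\ \|(m,m^\circ)\|\le2^{d+2}\beta^2\}
\]
contains the powers of $\beta$, satisfies $\beta J=J$ and has finitely many points in $[1,\beta)$. Let
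$w:[1,\beta)\to[r_0,r_1]$ be a nonincreasing, right continuous step function with a jump at each point of
$J\cap(1,\beta)$. None of these choices depends on $p$.

We write a real $z\ne0$ as $z=\beta^km$ with $\beta^{p-1}\le|m|<\beta^p$, and call $k$ its exponent. The
system $\F_p$ consists of $0$ and the $z$ for which $m\in\Lambda(w(\beta^{1-p}|m|))$. Clearly
$\beta\F_p=\F_p$. The set $\Lambda(r_0)$ is closed under multiplication by $\beta$, and contains
$\beta^{p-1}$ for large $p$. Therefore
\begin{equation}\label{inner}
m\in\Lambda(r_0)\ \text{ and }\ |m|\le\beta^p\quad\Longrightarrow\quad\beta^km\in\F_p
\ \text{ for all }k\in\Z.
\end{equation}
In particular $\F_p$ contains the powers of $\beta$ and spans $K$.

\emph{Precision and economy.} The definition of $R$, applied to the points $(z,0)$, shows that every real
number is within $R$ of $\Lambda(r_0)$. Since $\pm\beta^p\in\Lambda(r_0)$, \eqref{inner} gives
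\begin{equation}\label{near}
|z|\le\beta^{k+p}\quad\Longrightarrow\quad|z-\fl(z)|\le R\beta^k .
\end{equation}
Hence $u\le\beta^{1-p}$. By \eqref{disc}, at most $2^d\beta^p\le2^d\beta/u$ positive elements have a given
exponent. An interval $[z,2z]$ meets a number of exponents which is bounded in terms of $\beta$, and economy
follows.

\emph{Cancellation.} Take $j\ge1$ with $2\theta^j\le r_0$ and put $\rho:=1+\beta^{-j}$. Let
$x,y\in\F_p$ with $0<y\le x\le\rho y$. By scaling we may assume that $y$ has exponent zero. Then
$x-y\in\Lambda(2)$, so that $\beta^j(x-y)\in\Lambda(r_0)\cap[0,\beta^p]$, and $x-y\in\F_p$ by
\eqref{inner}.

\emph{Products.} We may assume that $x$ and $y$ have exponent zero, so that
$\beta^{2p-2}\le|xy|<\beta^{2p}$. Then $s:=\fl(xy)$ has exponent at least $p-1$. The error $e:=xy-s$ is in
$\OK$, and $|\sigma e|\le r_1^2+\theta^{p-1}\le r_0$ for large $p$. Equation \eqref{near} with $k=p$ gives
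$|e|\le R\beta^p<\beta^p$, and $e\in\F_p$ by \eqref{inner}.

\emph{Sums.} For $z>0$ with exponent $k$ put $W_\sigma(z):=|\sigma\beta|^kw(\beta^{1-p-k}z)$. A number $z$
with exponent $k$ is in $\F_p$ if and only if $z\in\beta^k\OK$ and $|\sigma z|\le W_\sigma(|z|)$ for all
$\sigma$. The functions $W_\sigma$ are nonincreasing. At each point of $J$ they are multiplied by a factor
at most $\kappa$, for some $\kappa<1$ independent of $p$. At the powers of $\beta$ this follows from
$\theta r_1<r_0$.

Let $x,y\in\F_p$ with $|y|\le|x|$, and put $s:=\fl(x+y)$ and $e:=x+y-s$. Since $x\in\F_p$ we have
$|e|\le|y|$, and we may assume that $0<|e|<|y|$. Then $s\ne0$, and we scale so that $\min\{|x|,|s|\}$ has
exponent zero. For large $p$ this gives $|x+y|\le2\beta^p$ and $|e|\le2\beta$. The number $g:=s-x=y-e$ is a
nonzero element of $\Lambda(2)$, and $|g|\ge2^{1-d}$ by \eqref{disc}. The exponent $k$ of $e$ is at most
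zero and at most that of $y$. Hence $e=y-g\in\beta^k\OK$.

We claim that the interval $(|e|,|y|]$ meets $J$. If $|y|\ge\beta|e|$ then it contains a power of $\beta$.
Otherwise $|y|<2\beta^2$. The interval has length $|g|$ when $e$ and $y$ have the same sign, and midpoint
$|g|/2$ when they do not. In both cases it contains $n|g|/2$ for a positive integer $n$. We have
$n|g|\le4\beta^2$ and $n\le2^{d+1}\beta^2$, so that $n|g|/2\in J$, and the claim is proved. It follows that
\[
|\sigma e|\le|\sigma y|+|\sigma g|\le\kappa W_\sigma(|e|)+2 .
\]
Finally, $W_\sigma(|e|)\ge W_\sigma(2\beta)$, and this tends to infinity with $p$. For large $p$ we obtain
$|\sigma e|\le W_\sigma(|e|)$, and $e\in\F_p$.
\end{proof}

The jumps of $w$ were used only for sums. Example \ref{exGold} is the construction above with
$\beta=\varphi$ and $w=r_0=r_1=0.9$, which exceeds $R$ by Theorem \ref{thFields}(c).

\begin{proof}[Proof of Theorem \ref{thFields}]
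(a) If $R(K)\le1$ then the volume $2^{d_1}\pi^{d_2}$ of the unit ball is at least the covolume of $\OK$.
This is the stated inequality, and it implies that $|\Delta|^{1/d}\le2\pi$. Odlyzko's unconditional bounds
\cite{Odlyzko} show that $|\Delta|^{1/d}>22$ for all number fields of sufficiently large degree. Hence $d$
and $\Delta$ are bounded, and by Hermite's theorem there are finitely many fields.

(b) Minkowski's bound and (a) give $d^d/d!\le\sqrt\Delta\le2^d$. The ratio $d^d/(d!\,2^d)$ is
nondecreasing and exceeds one for $d=6$, so that $d\le5$. Applying $R(K)\le1$ to the points of $\OK/2$, we
see that each of the $2^d-1$ nonzero classes of $\OK/2\OK$ contains a number with all its conjugates in
$[-2,2]$. Changing its sign if necessary, this number lies in $(0,2)$. By a theorem of Kronecker, an
algebraic integer with all its conjugates in $[-2,2]$ has the form $2\cos(2\pi j/n)$. Those in $(0,2)$ of
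degree at most five are:
\begin{itemize}
\item in degree one, the number $1$;
\item in degree two, $(\sqrt5\pm1)/2$, $\sqrt2$ and $\sqrt3$;
\item in degree three, three numbers with $n\in\{7,14\}$ and three, in a different field, with
$n\in\{9,18\}$;
\item in degree four, ten numbers with $n\in\{15,16,20,24,30\}$;
\item in degree five, five numbers with $n\in\{11,22\}$.
\end{itemize}
A cubic field contains at most $4<7$ of them, and a quintic field at most $6<31$. A quartic field cannot
contain all of $\sqrt2$, $\sqrt3$ and $\sqrt5$, and so it contains fewer than $15$. The only quadratic field
which contains three of them is $\Q(\sqrt5)$.

(c) For $\Q(\sqrt5)$ we use Lemma \ref{lemTorus}(b) with $r=\varphi/2$, $\alpha_1=1$ and $\alpha_2=\varphi$.
The intervals of radius $r$ with centers $1$ and $-1/\varphi$ cover $[-r,r]$, because $1+1/\varphi=2r$.

For $\psi=1.3247\ldots$ we use the units $\psi^j$ with $-2\le j\le2$, which are less than $1.76$. Their
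complex conjugates $c_j:=(\sigma\psi)^j$ are, to the digits shown,
\[
\begin{array}{c|ccccc}
j&0&-2&1&-1&2\\ \hline
|c_j|&1&1.3247&0.8688&1.1510&0.7549\\
\arg c_j\ \text{(degrees)}&0&80.66&139.67&220.33&279.34
\end{array}
\]
Let $U_j$ be the open unit disc with center $c_j$. We show that every $z$ with $|z|\le1$ is in some $U_j$.
We have $0\in U_1$. If $|c_j|\le1$ then $U_j$ contains every $z$ with $0<|z|\le1$ whose angle with $c_j$ is
less than $\arccos(|c_j|/2)$. For $j=0,1,2$ this covers the arguments in $(-60,60)$, $[76,203]$ and
$[212,347]$ degrees.

The remaining arguments are in $[60,76]$ or $[203,212]$. They are within $80$ degrees of $c_1$, so that for
$|z|\le1/2$
\[
|z-c_1|^2\le|z|^2-0.3|z|+0.76<1 .
\]
They are also within $21$ degrees of $c_{-2}$ or $c_{-1}$, respectively. For $1/2\le|z|\le1$ this gives
\[
|z-c_{-2}|^2\le|z|^2-2.4|z|+1.76<1\qquad\text{or}\qquad|z-c_{-1}|^2\le|z|^2-2.1|z|+1.33<1 .
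\]
By compactness, the closed discs with centers $c_j$ and some radius $r\in(0.88,1)$ still cover the closed
unit disc. Lemma \ref{lemTorus}(b) gives $R(\Q(\psi))\le r<1$.
\end{proof}

\end{document}
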